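# A short analysis of complexity based pruning for classification trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Nobel's risk bounds for classification trees pruned with a square root penalty. A tree is written as a word with one letter per node, and a single exponential moment estimate is applied to words of all lengths at once. The same estimate covers both the case in which one data set is used for growing and pruning and the case in which two independent sets are used. The proof is self-contained. It needs no Vapnik-Chervonenkis inequality, no tail probabilities, and no separate analysis of the trees of each size. It gives the original bounds, for the original penalties, with their remainder terms removed.

**Key words and phrases:** Classification trees, pruning, complexity regularization, oracle inequality, prefix codes.

## 1 Introduction

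Let $X$ be a random vector in $\mathbb{R}^d$ and let $Y \in \{0,1\}$ be its class label. A rule $\phi:\mathbb{R}^d \to \{0,1\}$ for guessing the label has risk

$$R(\phi) = \mathbb{P}\{\phi(X) \neq Y\},$$

and the Bayes risk $R^*$ is the least risk of any measurable rule. Nothing is assumed here about the distribution of $(X,Y)$.

Methods such as CART [5] construct a rule by growing a large binary tree and then pruning it. Nobel [14] studied the scheme that keeps the subtree minimizing the empirical risk plus a penalty of order the square root of its size. His main theorem says that, for every $k$, this subtree is nearly as good in expectation as the best relabeled subtree with at most $k$ nodes. The proof starts from an extension of the Vapnik-Chervonenkis inequality to families of partitions, quoted from [12], and treats each tree size in turn.

In this paper the theorem is derived directly. Listing the nodes of a tree produces a word whose length is the size of the tree. If the splits are independent of the pruning data, three letters suffice. Otherwise $16n^{4d}$ letters suffice to describe the action of the tree on $2n$ points. A lemma whose proof is essentially one line bounds the bias caused by selecting a word with the data, and both parts of the theorem follow from it.

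### 1.1 Outline

Section 2 fixes notation and proves two elementary counting facts. Section 3 states Nobel's theorem and the slightly stronger Theorem 1, and compares the argument with earlier work. A consequence for consistency is noted in Section 4. Theorem 1 is proved in Section 5.

## 2 Preliminaries

### 2.1 Tree-Structured Partitions

A *test tree* is a finite rooted binary tree in which each internal node $t$ has a left child, a right child, and a halfspace $H_t = \{x : a\cdot x \le b\}$, where $a=0$ is allowed. A point $x$ descends from the root, turning left at $t$ exactly when $x \in H_t$. The points that visit a node form its *cell*, and the cells of the leaves partition $\mathbb{R}^d$. The tests $\|x-u\| \le \|x-u'\|$ used in [14] are of this form.

**Proposition 1** *If $A \subseteq \mathbb{R}^d$ has at most $N$ points, then there are at most $(N+1)^{d+1}$ sets $A \cap H$ with $H$ a halfspace.*

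**Proof:** By increasing $b$ slightly one may assume that $a \cdot x \ne b$ for all $x\in A$. The hyperplanes $\{(a,b) : a\cdot x = b\}$, $x \in A$, divide $\mathbb{R}^{d+1}$ into regions, and the region containing $(a,b)$ determines $A \cap H$. It remains to see that $N$ or fewer hyperplanes divide $\mathbb{R}^m$ into at most $(N+1)^m$ regions. This is clear if $N=0$ or $m=0$. By induction, $N-1$ hyperplanes make at most $N^m$ regions, and they cut a new hyperplane into at most $N^{m-1}$ pieces. Each piece splits one region in two, and $N^m + N^{m-1} \le (N+1)^m$. ∎

### 2.2 Classification Trees

A *classification tree* $T$ is a test tree with a label 0 or 1 at every node. Its value $T(x)$ is the label of the leaf reached by $x$, and $|T|$ is its number of nodes.

**Definition:** A *subtree* $T' \le T$ is obtained by deleting all the descendants of some set of nodes of $T$. A *weak subtree* $T' \preceq T$ is a subtree with arbitrary new labels. The weak subtrees of $T$ therefore depend only on its test tree.

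To write a tree as a word, give each leaf its label as a letter, and give each internal node some letter other than 0 and 1. Write the letter of the root and then, unless the root is a leaf, the word of the left branch followed by the word of the right branch. The result $w$ is called a *tree word*. Its length $|w|$ is the number of nodes.

**Proposition 2** *A tree word determines the shape of its tree and the letter at each node. If $\mathcal{W}$ is a set of tree words over an alphabet of at most $q$ letters, then $\sum_{w \in \mathcal{W}} q^{-|w|} \le 1$.*

**Proof:** Reading a tree word from left to right rebuilds the tree and shows when it is complete. In particular, no tree word is a proper prefix of another. For an infinite string of independent uniform letters, the events that the string begins with $w$ are therefore disjoint, and each has probability at least $q^{-|w|}$. ∎

## 3 Complexity Penalized Pruning

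Let $T_n$ be an initial classification tree whose test tree is produced from a growing set $D_n^G$. As in [14], $|T_n| \le n$. The pruning set $D_n^P$ consists of independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of $(X,Y)$, and defines the empirical risk

$$\hat R_n(T) = \frac1n \sum_{i=1}^n I\{T(X_i) \neq Y_i\}.$$

All logarithms are natural, and ties in the minimizations below may be broken in any measurable way.

**Case 1: A common data set.** Here $D_n^G = D_n^P$, and the pruned tree $\hat T_n$ minimizes $\hat R_n(T) + \Delta(|T|,n)$ over $T \le T_n$, where

$$\Delta(k,n) = \sqrt{32\,\frac{kd\log n + k \log 2 + 2\log k}{n}}.$$

**Case 2: Independent data sets.** Here $D_n^G$ is independent of $D_n^P$, and the pruned tree $\hat T_n'$ minimizes $\hat R_n(T) + \Delta'(|T|,n)$ over $T \le T_n$, where

$$\Delta'(k,n) = \sqrt{\frac{k\log 2 + \log k}{n}}.$$

**Definition:** The tree $T_n$ is *compatible* with $D_n^P$ if each node carries a majority label among those $Y_i$ for which $X_i$ lies in its cell.

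The following is the main result of Nobel [14, Theorem 1].

**Theorem A** *Suppose that $T_n$ has been labeled so as to be compatible with $D_n^P$, and put $A_k = \mathrm{E}\big[\min_{T \preceq T_n,\, |T| \le k} (R(T) - R^*)\big]$.*

*(A) In Case 1,*
$$\mathrm{E}\,R(\hat T_n) - R^* \le \min_{1 \le k \le |T_n|} \left\{ 2\Delta(k,n) + \frac{6\sqrt2}{\sqrt{dkn\log n}} + A_k \right\}.$$

*(B) In Case 2,*
$$\mathrm{E}\,R(\hat T_n') - R^* \le \min_{1 \le k \le |T_n|} \left\{ 2\Delta'(k,n) + \frac{3}{2\sqrt{kn\log 2}} + A_k \right\}.$$

It will be proved in the following form.

**Theorem 1** *Suppose that $T_n$ has been labeled so as to be compatible with $D_n^P$.*

*(A) In Case 1,*
$$\mathrm{E}\,R(\hat T_n) \le \mathrm{E} \min_{T \preceq T_n} \big\{ R(T) + 2\Delta(|T|,n) \big\}.$$

*(B) In Case 2,*
$$\mathrm{E}\,R(\hat T_n') \le \mathrm{E} \min_{T \preceq T_n} \big\{ R(T) + 2\Delta'(|T|,n) \big\}.$$

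To recover Theorem A, fix any $k \ge 1$ and restrict the minima to trees with $|T| \le k$. Since the penalties increase with size, the expected excess risks are at most $2\Delta(k,n) + A_k$ and $2\Delta'(k,n) + A_k$, respectively. These are the bounds of Theorem A without their middle terms.

The proof in [14] follows Lugosi and Zeger [13]. For each size it takes a uniform tail bound, which in Case 1 is the inequality of Lugosi and Nobel [12], and integrates it. It then introduces two auxiliary trees of each size and sums the errors over the possible sizes of the pruned tree. The general model selection theorem of Bartlett, Boucheron and Lugosi [3] also takes a tail bound for each model as its input. Later analyses of trees use margin conditions [8], growth function bounds [11], or localized Rademacher averages [18], and concern different procedures.

In the proof below, the tail bounds, their integration, the auxiliary trees and the sum over sizes are replaced by one display, (1). In Case 1 the true risk is exchanged for an error rate on fresh data by an exact identity, applied to just two trees. No supremum over an infinite family of rules appears.

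The ingredients are classical. Proposition 1 is a crude form of Schläfli's count of regions (see Cover [7]), and Proposition 2 is Kraft's inequality for Łukasiewicz's prefix notation. Penalties based on code lengths were studied by Barron [2], and were applied to dyadic trees by Scott and Nowak [15]. Lemma 1 is an expectation form of the "Occam's razor" bound behind such penalties. The second sample used in Case 1 comes from Vapnik and Chervonenkis [17].

The closest work in method lets a code or prior depend on the double sample: see Blum and Langford [4], Audibert [1] and Catoni [6], and, for bounds in expectation, also [9, 16]. The basic expectation bound of [16], applied to tree words, leads to $\sqrt{\mathrm{E}|T|}$. The penalty pays only for $\mathrm{E}\sqrt{|T|}$, which can be much smaller. Lemma 1 obtains the smaller quantity by giving each word its own exponent.

**Remark:** The proof also avoids a faulty step. In display (18) of [14] (manuscript of February 15, 2002), the sum $\sum_j 2\sqrt2\, j^{-5/2}(dn\log n)^{-1/2}$ is bounded by $4\sqrt2\,(dkn\log n)^{-1/2}$. The letter $k$ serves there both as the summation index and as the size of the competing tree. For $k>4$ the first summand already exceeds the claimed bound. Theorem 1 shows that Theorem A is nevertheless true as stated.

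## 4 Bayes Risk Consistency

The consistency criterion of [14, Corollary 1] and its analogue for independent data can be read off from Theorem 1.

**Corollary 1** *In the setting of Theorem 1, suppose that there are random trees $\bar T_n \preceq T_n$ with $\mathrm{E}\,R(\bar T_n) \to R^*$. If $\mathrm{E}|\bar T_n| = o(n/\log n)$ in Case 1, or $\mathrm{E}|\bar T_n| = o(n)$ in Case 2, then the expected risk of the pruned tree tends to $R^*$.*

**Proof:** Both penalties are concave in $k \geq 1$. Theorem 1 and Jensen's inequality give $\mathrm{E}\,R(\hat T_n) \le \mathrm{E}\,R(\bar T_n) + 2\Delta(\mathrm{E}|\bar T_n|,n) \to R^*$ in Case 1. Case 2 is the same with $\Delta'$. ∎

## 5 Derivations

### 5.1 Selecting a Word

**Lemma 1** *Let $\mathcal{W}$ be a set of tree words over an alphabet of at most $q$ letters, where $q \ge 3$. For each $w \in \mathcal{W}$ let $S_w$ be an average of $n$ independent mean zero random variables, each confined to an interval of length one. Then every random word $W \in \mathcal{W}$, however it depends on these variables, satisfies*

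$$\mathrm{E}\,S_W \le \frac{\mathrm{E}\sqrt{|W|\log q} + 1}{\sqrt{2n}}.$$

**Proof:** Each variable $\xi$ in these averages satisfies Hoeffding's bound $\log \mathrm{E}\,e^{\lambda\xi} \le \lambda^2/8$ [10]. Indeed, the left side and its derivative vanish at $\lambda = 0$, and its second derivative is the variance of a distribution on an interval of length one, so is at most $1/4$. By independence, $V_w = \sqrt{2n}\,S_w$ satisfies $\mathrm{E}\,e^{\lambda V_w} \le e^{\lambda^2/4}$.

Put $b_w = \sqrt{|w|\log q} \ge 1$. Since $x \le e^{2b_w x}$ for all real $x$,

$$\mathrm{E}(V_W - b_W) \;\le\; \sum_{w\in\mathcal{W}} \mathrm{E}\,e^{2b_w(V_w - b_w)} \;\le\; \sum_{w\in\mathcal{W}} e^{-b_w^2} \;=\; \sum_{w\in\mathcal{W}} q^{-|w|} \;\le\; 1, \tag{1}$$

where the last step is Proposition 2. ∎

### 5.2 Proof of Theorem 1

In either case write $\hat T$ for the pruned tree and $\delta(T)$ for the penalty of a tree $T$, and let $G(T) = R(T) - \hat R_n(T)$. Let $T^\circ$ minimize $R(T) + 2\delta(T)$ over $T \preceq T_n$, with ties broken by a rule that uses only the test tree of $T_n$.

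Giving $T^\circ$ the labels of $T_n$ produces a subtree of $T_n$ of the same size. These labels are majority votes, so the empirical risk does not increase. Hence $\hat R_n(\hat T) + \delta(\hat T) \le \hat R_n(T^\circ) + \delta(T^\circ)$, or equivalently

$$R(\hat T) \le R(T^\circ) + 2\delta(T^\circ) + \big[G(\hat T) - G(T^\circ) - \delta(\hat T) - \delta(T^\circ)\big].$$

It is therefore enough to show that

$$\mathrm{E}\,G(\hat T) - \mathrm{E}\,G(T^\circ) \le \mathrm{E}\,\delta(\hat T) + \mathrm{E}\,\delta(T^\circ). \tag{2}$$

**Proof of (B):** Condition on the test tree of $T_n$, which is independent of $D_n^P$. Then $T^\circ$ is fixed, so $\mathrm{E}\,G(T^\circ) = 0$. Write each weak subtree $T$ as a word $w$ over $\{0,1,*\}$, using $*$ for every internal node. The shape of $T$ identifies its nodes in the test tree, so $w$ determines $T$ as a rule, and one may set $S_w = G(T)$. Lemma 1 with $q=3$, applied to the word of $\hat T$, gives

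$$\mathrm{E}\,G(\hat T) \le \mathrm{E}\sqrt{\frac{|\hat T|\log 3}{2n}} + \frac{1}{\sqrt{2n}} \le \mathrm{E}\,\delta(\hat T) + \delta(T^\circ),$$

because $\frac12 \le \frac12\log 3 \le \log 2$. Averaging over the test tree gives (2).

**Proof of (A):** Let $T$ be either $\hat T$ or $T^\circ$. We show that $|\mathrm{E}\,G(T)| \le \mathrm{E}\,\delta(T)$, which implies (2). Let $(X_i',Y_i')$, $1 \le i \le n$, be further independent copies of $(X,Y)$, independent of everything above. For a rule $\phi$ put

$$S(\phi) = \frac1n\sum_{i=1}^n \frac{I\{\phi(X_i') \ne Y_i'\} - I\{\phi(X_i) \ne Y_i\}}{2}. \tag{3}$$

The new sample is independent of $T$, so $\mathrm{E}\,G(T) = 2\,\mathrm{E}\,S(T)$.

Now condition on the $n$ unordered pairs $\{(X_i,Y_i),(X_i',Y_i')\}$. The orders within the pairs are then decided by independent fair coins, and the set $A$ of all the points $X_i$ and $X_i'$ is fixed. Take as letters $0$, $1$, and the sets $A \cap H$ with $H$ a halfspace. There are at most $q = 16n^{4d}$ letters. For $n = 1$ there are at most six, and for $n \ge 2$ Proposition 1 bounds their number by

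$$2 + (2n+1)^{d+1} \le 2 + (3n)^2 (n^4)^{d-1} \le q.$$

Every tree word $w$ over this alphabet defines a rule $\phi_w$ on $A$: a point turns left at a node when it belongs to the letter of that node. Set $S_w = S(\phi_w)$. The $i$th summand in (3) lies in $[-\frac12,\frac12]$, depends only on the $i$th coin, and changes sign with that coin. Thus Lemma 1 applies conditionally to both families $(S_w)$ and $(-S_w)$.

Let $W$ be the word of $T$ in which each internal node $t$ has the letter $A \cap H_t$. Then $|W| = |T|$ and $S_W = S(T)$. Apply Lemma 1 with both signs and average over the unordered pairs. As $1 \le \sqrt{|T|\log q}$,

$$|\mathrm{E}\,G(T)| = 2\,|\mathrm{E}\,S_W| \le \frac{4\,\mathrm{E}\sqrt{|T|\log q}}{\sqrt{2n}} = \mathrm{E}\sqrt{\frac{32\,|T|\,(d\log n + \log 2)}{n}} \le \mathrm{E}\,\delta(T).$$

This establishes (2) and completes the proof. ∎
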